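# Testing Unions of Convex Figures Under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the following question: *A black-and-white planar figure is claimed to be a union of $k$ convex objects, which may overlap. If an $\epsilon$ fraction of its area must be recolored to make the claim true, how many uniform samples does it take to refute it?* For $k=1$, Berman, Murzabulatov, and Raskhodnikova proved that the answer is $\Theta(\epsilon^{-4/3})$. For larger fixed $k$, the best bound we know of is $O(\epsilon^{-3/2})$, the cost of learning.

We show that testing is polynomially cheaper than learning for every fixed $k$, but that the saving in the exponent is exponentially small in $k$: it lies between $2^{-O(k\log k)}$ and $2^{-\Omega(k)}$. If the tester only has to reject figures that are far from unions of $\mathrm{poly}(k)$ convex objects, we determine the exponent: $\tilde\Theta(\epsilon^{-(3k+1)/(2k+1)})$ samples are necessary and sufficient. In particular, for $k\ge 9$, testing the exact number of objects with 1-sided error is polynomially harder than testing it approximately.

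## 1 Introduction

The number of convex pieces needed to assemble a shape is a standard measure of its complexity. Berman, Murzabulatov, and Raskhodnikova [3] determined how many random points are needed to check that one piece is enough, and found that it takes fewer than are needed to learn the shape. Their hard instance is the union of two regular polygons, one slightly rotated. It is far from convex, yet it has only two pieces. What does it cost to check that two pieces are enough, or $k$? Is checking still cheaper than learning?

A *figure* is a measurable set $C\subseteq U=[0,1]^2$. Its points are black, and the other points of $U$ are white. Let $\mathcal U_k$ be the class of unions of at most $k$ convex sets. A figure is *$\epsilon$-far* from $\mathcal U_k$ if its symmetric difference with every member of $\mathcal U_k$ has area at least $\epsilon$.

**Definition 1.1.** *Let $k\le k'$. A* uniform $(k,k',\epsilon)$-tester *receives independent uniform points of $U$ together with their colors. It always accepts figures in $\mathcal U_k$, and it rejects with probability at least $2/3$ every figure that is $\epsilon$-far from $\mathcal U_{k'}$. It is* exact *if $k'=k$.*

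Thus all testers in this paper have 1-sided error. We count samples only. The numbers $k$ and $k'$ are fixed and $\epsilon\to0$.

Learning $\mathcal U_k$ takes $\Theta(\epsilon^{-3/2})$ samples, by the entropy bound of Dudley [9] and the lower bound of Schmeltz [16]. The same number suffices for testing (see [11]). We prove the following bounds.

| Problem | Lower bound (Theorem 4.1) | Upper bound (Theorems 3.1 and 3.2) |
|---|---|---|
| $k'\ge\mathrm{poly}(k)$ | $\Omega(\epsilon^{-(3k+1)/(2k+1)})$ | $O(\epsilon^{-(3k+1)/(2k+1)}\log\frac1\epsilon)$ |
| $k'=k$ | $\Omega(\epsilon^{-3/2+2^{-\Omega(k)}})$ | $O(\epsilon^{-3/2+2^{-O(k\log k)}})$ |

The first row places the exponent of [3] at the start of the sequence $\frac43,\frac75,\frac{10}7,\dots$, whose distance from $\frac32$ is $\frac1{4k+2}$. The second row shows that the exact problem follows a different law. The two separate by $k=9$, where the relaxed exponent is $28/19$ and the exact exponent is at least $59/40$. We do not determine the exact problem's exponent for any $k\ge2$.

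**Our techniques.** The tester accepts iff some union of $k$ convex sets agrees with its sample. In place of the three-point witnesses of [3], the analysis uses $k+1$ black points separated by $k$ white points. If the tester accepts, the square splits into a few trapezoids in which the sample has no such witness. An imaginary, much larger sample then has few disjoint witnesses there. We delete them and cover the remaining black points by polynomially many convex sets. This proves the upper bound in the first row.

For the exact problem, we start from the $k$ sets that agree with the sample and repair them. Where $j$ of the sets take turns on the boundary very often, we can cheaply pinch them together at two points and replace the parts in between. Elsewhere, fewer sets take part, and we recurse at a smaller scale.

The exponential lower bound comes from a *switch*. Using three additional convex sets, it lets a cover choose which of two smaller figures receives one set too few. To refute the switch, a sample must rule out both choices.

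**Related Work in Property Testing.** Allowing slack in a size parameter goes back to Kearns and Ron [13]. For unions of intervals with 2-sided error, Balcan et al. [1] later removed the slack. Sample-based testing of a single convex set is also studied in [2, 6]. Harms and Yoshida [12] give a tolerant tester for Boolean combinations of $k$ convex sets, which uses $O(k^2\epsilon^{-4})$ samples in the plane. Finding many disjoint violations and showing that a random subset contains one is a standard argument [8, 10]. Repeating a small obstacle along a convex curve is the idea behind the lower bound of [3].

**Related Work in Computational Geometry.** Breen and Kay [4], Perles and Shelah [15], and Matoušek and Valtr [14] bound the number of convex sets needed to cover a closed planar set in terms of its largest set of mutually invisible points; see [7] for the history. We borrow from [14] the idea of decomposing into trapezoid-like pieces. Obtaining convex covers from chains of a visibility order is also a known method; see, for example, Browne et al. [5]. Those results concern sets that are known completely. We need versions for finite labeled samples and for approximate covers, and we prove them below.

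## 2 Preliminaries on Sampling

Constants in asymptotic notation may depend on $k$ and $k'$, except in expressions that describe growth in $k$ or $j$. We write $A(R)$ for the area of $R$. The *error* of a set $E$ in $R$ is $A((E\triangle C)\cap R)$.

A *sample of rate $s$* consists of $\mathrm{Po}(s)$ independent uniform labeled points, where $\mathrm{Po}$ denotes the Poisson distribution. Its restrictions to disjoint regions are independent. Its size lies between $s/2$ and $2s$ with probability $1-o(1)$, so our bounds transfer to samples of fixed size (see [3, Lemma 2.1]). We assume that no two sampled points share an $x$-coordinate and no three are collinear, which holds almost surely. Let $S[R]$ be the set of points of a sample $S$ in the interior of $R$. A set is *consistent* with $S$ if it contains all its black points and none of its white points.

**Lemma 2.1.** *Let $\lambda(s)=c_0(\log s)/s$ for a large constant $c_0$. With probability $1-o(1)$, a sample of rate $s$ is* typical*: for every $t$, every union $R\subseteq U$ of $t$ open triangles, and each color, the area of that color in $R$ is at most $t\lambda(s)+2N/s$, where $N$ is the number of samples of that color in $R$.*

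*Proof.* Replace each triangle by the cells of a grid of side $1/\lceil s\rceil$ that it contains. This loses area $O(t/s)$ and leaves $s^{O(t)}$ possible unions. If such a union has area $a\ge t\lambda(s)/2$ of a given color, it receives fewer than $as/2$ samples of that color with probability at most $e^{-as/8}\le s^{-c_0t/16}$. Take a union bound. □

**Corollary 2.2.** *Let $S$ be typical, $\lambda=\lambda(s)$, and let $R\subseteq U$ be a convex polygon with $O(1)$ sides. If a union of $O(1)$ convex sets misclassifies $N$ points of $S[R]$, then its error in $R$ is $O(A(R)^{1/3}\lambda^{2/3}+\lambda+N/s)$.*

*Proof.* Intersect each set with $R$. By classical polygonal approximation (see [9], after an affine normalization), it lies between two convex $t$-gons whose areas differ by $O(A(R)/t^2)$. The union of the inner polygons and the part of $R$ outside the outer polygons each consist of $O(t)$ triangles. Apply Lemma 2.1 to both, with $t=3+\lceil(A(R)/\lambda)^{1/3}\rceil$. □

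We also use Dilworth's theorem: a finite partial order with no antichain of size $j+1$ is a union of $j$ chains.

## 3 Uniform Tester for Unions of Convex Sets

**Theorem 3.1.** *There is a polynomial $k^*$ such that, for every $k$ and every $k'\ge k^*(k)$, there is a uniform $(k,k',\epsilon)$-tester with sample complexity $O(\epsilon^{-(3k+1)/(2k+1)}\log\frac1\epsilon)$.*

**Theorem 3.2.** *For every $k$, there is a uniform $(k,k,\epsilon)$-tester with sample complexity $O(\epsilon^{-3/2+\gamma})$, where $\gamma=\frac18(4000k)^{-k}$.*

Both theorems use Algorithm 1, with different rates.

---

**Algorithm 1:** Uniform tester for unions of $k$ convex sets.

1. Draw a sample $S$ of rate $s$.
2. If the black points of $S$ can be split into $k$ groups whose convex hulls contain no white point of $S$, **accept**. Otherwise, **reject**.

---

The algorithm accepts exactly when some member of $\mathcal U_k$ is consistent with $S$, so it has 1-sided error. We show that, outside an event of probability $o(1)$, acceptance implies that the figure is close to the required class.

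### 3.1 Witnesses and Terrains

**Definition 3.1** (Witnesses and hills). *A point $w$* blocks *two points if its $x$-coordinate is strictly between theirs and it lies strictly below the segment joining them. Two black points of a labeled set* conflict *if a white point of the set blocks them. A* $j$-witness *is a labeled set of at most $2j+1$ points in which $j+1$ black points conflict pairwise.*

*A* hill *of a convex polygon $R$ is a convex polygon $H\subseteq R$, possibly degenerate, that contains every point of $R$ vertically below a point of $H$.*

A hill that contains two conflicting points of $S[R]$ also contains the white point that blocks them. Hence, if a union of $j$ hills is consistent with $S[R]$, then $S[R]$ has no $j$-witness. Conversely, if some black points of $S[R]$ have no conflicts, the part of $R$ below their upper hull is a hill with no white point of $S[R]$.

**Claim 3.3.** *A labeled set with $j+1$ pairwise conflicting black points contains a $j$-witness.*

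*Proof.* Take an edge of the lower hull of these black points and a white point $w$ that blocks its ends. All the black points are on or above the line of this edge, so $w$ blocks every pair with one point on each side of $w$. Recurse on the two sides. □

All trapezoids below have two vertical sides, possibly of length zero. For an interval $I$, let $\tau_I$ be the part of a trapezoid $\tau$ over $I$.

**Definition 3.2** (Terrain). *Let $K=K_1\cup\dots\cup K_k$ be a union of convex polygons, and let $f_i$ be the concave function describing the top of $K_i$. Let $\tau$ be a trapezoid over an open interval $X$. Let $J_\tau$ be a nonempty set of indices whose functions $f_i$ are defined on $X$, and put $F=\max_{i\in J_\tau}f_i$. An index $i\in J_\tau$ is* active *on an open interval $I\subseteq X$ if $f_i=F$ somewhere in $I$. We call $\tau$ a* terrain *if the following hold.*

*(a) The graph of $F$ lies in $\tau$. In the interior of $\tau$, the set $K$ consists of the points on or below this graph, and no $K_i$ with $i\notin J_\tau$ is present.*

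*(b) If $i$ is active on $X$, then $K_i$ contains the bottom side of $\tau$.*

*(c) If $i\in J_\tau$ is not active on $I$, then $f_i$ is linear on $I$.*

**Lemma 3.4** (Decomposition). *If Algorithm 1 accepts, then there are a union $K$ of $k$ convex polygons consistent with $S$ and a partition of $U$ into $k^{O(1)}$ trapezoids with the following property. Each trapezoid is a terrain, or an upside-down terrain, or is* plain*, meaning that its interior is contained in $K$ or disjoint from $K$.*

*Proof.* Among consistent choices of convex hulls $K_i$ of black samples, minimize $\sum_i|K_i\cap S|$. Then no vertex of one polygon lies in another, since it could be dropped. Let $f_i$ and $g_i$ describe the top and bottom of $K_i$.

Each set $\{x:f_i(x)\ge g_{i'}(x)\}$ is an interval. Cut $U$ into vertical slabs at the ends of all these intervals, including those with $i=i'$. Within an open slab, the components of a vertical section of $K$ group the indices into *clusters*. The clusters and their vertical order do not depend on the section.

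If $i$ and $i'$ belong to consecutive clusters, with $i$ in the lower one, choose a linear function $\ell_{ii'}$ between the concave $f_i$ and the convex $g_{i'}$. The function $\max_i\min_{i'}\ell_{ii'}$ separates the two clusters. Cut the slabs further, so that all these separators are linear. A slab with no cluster is plain. In the other slabs, each cluster now has its own trapezoid.

Fix such a trapezoid, and let $J_\tau$ be its cluster. If $i$ is active on the slab and $i'\in J_\tau$, then $f_i\ge g_{i'}$ somewhere in the open slab, and hence throughout it. So the chord $c^+$ of the minimum of the active $f_i$ lies on or above every $g_{i'}$ and on or below every active $f_i$. Define $c^-$ symmetrically from the bottom. Then $c^-\le c^+$, and the part between the two chords is plain.

The part above $c^+$ satisfies (a) and (b). For (c), a corner of $f_i$ below $F$ would be a limit of points covered by the other polygons. It would therefore lie in one of them, which is impossible. The part below $c^-$ is symmetric. □

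From now on, each upside-down terrain is viewed after a vertical reflection.

**Lemma 3.5** (Thinning). *Let $S^*$ be a sample of rate $L\ge s$, and let $S$ keep each of its points independently with probability $s/L$. With probability $1-o(1)$, the following holds for every trapezoid $\tau$, both orientations, and every $j\le k$. If $S[\tau]$ has no $j$-witness, then $S^*[\tau]$ has only $O((L/s)^{2k+1}\log L)$ disjoint $j$-witnesses.*

*Proof.* Condition on $S^*$, which has at most $2L$ points with probability $1-o(1)$. Trapezoids cut out $L^{O(1)}$ subsets of it. Disjoint witnesses survive in $S$ independently, each with probability at least $(s/L)^{2k+1}$. Take a union bound over the subsets. □

### 3.2 Covering with Polynomially Many Hills

**Proposition 3.6.** *If a finite labeled set in general position has no $j$-witness, then its black points can be split into $O(j^{11})$ classes without conflicts.*

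*Proof.* By Claim 3.3, at most $j$ black points conflict pairwise. Assume that there are at least two black points. Take the shortest $x$-monotone polygonal path from the leftmost black point to the rightmost one that passes on or above all black points and on or below all white points. Its concave corners are black points and its convex corners are white points. By considering the corner farthest below a segment, we get:

(∗) Two black points on the path conflict if the path passes strictly below the segment joining them.

Cut the path at the black points on it. This gives convex *arcs* with black endpoints. Assign each black point $z$ to an arc that passes over or through it.

*Choosing lines.* The edges of that arc whose lines pass on or above $z$ form a contiguous run, which includes the edge over $z$. If an edge lies strictly between the runs of two points, its white endpoints block those points. Hence an arc has at most $2j$ pairwise disjoint runs, and some $2j$ of its edges meet all its runs. For each $z$, let $\ell_z$ be the line of such an edge in its run, and let $\hat z$ be the point of $\ell_z$ over $z$.

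For $z$ to the left of $z'$, write $z\prec z'$ if $\hat z'$ is on or below $\ell_z$, the point $\hat z$ is on or below $\ell_{z'}$, and no white point blocks $\hat z,\hat z'$. If $z\prec z'\prec z''$, then the path $\hat z\hat z'\hat z''$ is concave, and $z\prec z''$. Chains of this partial order have no conflicts. Points assigned to the same edge are comparable, so an antichain has at most $2j$ points per arc. By Dilworth's theorem, it suffices to show that an antichain $z_1,\dots,z_N$ from distinct arcs has $N=O(j^{10})$.

*Bounding antichains.* List the points from left to right. Let $\ell_i$ be the line of $z_i$, let $\sigma_i$ be its slope, and let $b_i^-,b_i^+$ be the left and right ends of its arc. Both ends are on or above $\ell_i$. For $i<i'$, call the pair *rising* if the slope of $\hat z_i\hat z_{i'}$ exceeds $\sigma_i$, and *falling* if that slope is less than $\sigma_{i'}$. Put $r=j(j+1)$.

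First, a subfamily in which all pairs are rising has at most $r$ members. Indeed, for $i<i'$, arc $i'$ has a point strictly above $\ell_i$, and therefore an endpoint strictly above $\ell_i$. If $b_{i'}^-$ is such an endpoint, it conflicts with $b_i^-$ by (∗). Otherwise, call $i'$ *exceptional* for $i$. The right endpoints of the arcs exceptional for $i$ conflict pairwise by (∗), so there are at most $j$ such arcs. Repeatedly pick the leftmost member and discard those exceptional for it. From more than $r$ members, this would produce $j+1$ pairwise conflicting left endpoints. The same bound holds for falling pairs, by symmetry.

Second, a subfamily with no rising or falling pair has at most $j$ members. For $m\ge2$ members, we find by induction $m$ pairwise conflicting endpoints, one per arc, in the $x$-range spanned by the members. Let $\Sigma$ be the segment joining the first and last of the points $\hat z_i$. It lies on or below every $\ell_i$ of the subfamily. By incomparability, a white point $w$ lies below $\Sigma$. Thus $w$ is outside the $x$-range of each of the $m$ arcs, and it splits them into two nonempty groups. Apply induction to each group. For a group with one arc, use the endpoint nearer to $w$. All chosen endpoints are on or above $\Sigma$, so $w$ blocks all pairs from different groups.

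Finally, by the Erdős–Szekeres theorem, some $\sqrt N$ of the slopes are strictly increasing or nonincreasing. In the first case, "rising" is transitive and every other pair is falling, so $\sqrt N\le r^2$. In the second case, "not rising" and "not falling" are both transitive, and two applications of Dilworth's theorem give $\sqrt N\le r^2j$. □

*Proof of Theorem 3.1.* Let $L=c_1\epsilon^{-3/2}\log(1/\epsilon)$ for a large constant $c_1$, and run Algorithm 1 with $s=L\epsilon^{1/(4k+2)}$. View $S$ as a thinning of a sample $S^*$ of rate $L$. With probability $1-o(1)$, the sample $S^*$ is typical and the conclusion of Lemma 3.5 holds.

Suppose that, in addition, the algorithm accepts. No trapezoid $\tau$ of Lemma 3.4 has a $k$-witness in $S[\tau]$. Delete a maximal family of disjoint $k$-witnesses from each $S^*[\tau]$. This deletes $O(\epsilon^{-1/2}\log L)$ points in total. By Proposition 3.6, what remains in each trapezoid is consistent with $k^{O(1)}$ hills. Only $O(1)$ samples lie on sides of trapezoids. By Corollary 2.2, the union of all $k^{O(1)}$ hills has error
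$$O\big(\lambda(L)^{2/3}+\epsilon^{-1/2}(\log L)/L\big)=O(c_1^{-2/3}\epsilon)<\epsilon.\qquad\square$$

### 3.3 Covering with the Exact Number of Hills

If the sample is much denser and nothing has been deleted from it, then $j$ hills suffice, up to a small error.

**Proposition 3.7.** *Let $S^*$ be a typical sample of rate $L$. Let $R\subseteq U$ be a convex polygon with $O(1)$ sides, contained in a parallelogram of area $\alpha$ with two vertical sides. Let $n$ be sufficiently large, with $\lambda(L)\le\alpha n^{-19}$. If $j\le k$ and $S^*[R]$ has no $j$-witness, then some union of $j$ hills of $R$ has error $O(\alpha/n)$ in $R$.*

*Proof.* Map the parallelogram affinely to the unit square, preserving the upward direction, so that $\alpha=1$. By typicality, every square of side $n^{-9}$ in $R$ has a sample in its interior. By Proposition 3.6, a union of $O(1)$ hills is consistent with $S^*[R]$. Its error is $O(1/n)$ by Corollary 2.2. Let $g(x)$ be the maximum of the bottom of $R$ and the tops of the hills present at $x$. Samples in $R$ below $g$ are black, and those above it are white.

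Let $X_i$ consist of the points of the projection of $R$ at distance at least $i/n$ from the ends of the projections of $R$ and of all the hills. On each component of $X_1$, the bottom of $R$ and the hill tops are $n$-Lipschitz, and hence so is $g$. There, $g$ minus the sum of the hill tops is convex. Therefore $g'$ has total variation $O(n)$ on $X_1$.

By averaging, we can shift a grid of spacing $1/n$ so that, at each grid point $x\in X_3$, the function $g$ is differentiable and $g'$ varies by $O(n^{-3})$ on $[x-n^{-5},x+n^{-5}]$. Call such an $x$ *marked* if $g(x)$ is at least $1/n$ above the bottom of $R$. For each marked $x$, choose a sample in the square of side $n^{-9}$ centered at $(x,g(x)-n^{-8})$. It is black.

Put $\tilde g(x)=g(x)-x^2/n$. For marked $a<b$, write $a\prec b$ if the chord of $\tilde g$ over $[a,b]$ is on or below $\tilde g$ throughout $[a,b]\cap X_2$. If $a\prec b\prec c$, then $\tilde g'(b)$ is at most the slope of the first chord and at least the slope of the second. So the two chords form a concave path, and $\prec$ is a partial order.

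We claim that the black samples of incomparable points $a<b$ conflict. Let $d$ be the chord of $g$ over $[a,b]$ minus $g$. Incomparability gives an $x\in(a,b)\cap X_2$ with
$$d(x)>(x-a)(b-x)/n.$$
If $x-a<n^{-5}$, then $d$ has average slope at least $n^{-2}/2$ on $[a,x]$, and the bound on the variation of $g'$ gives $d(a+n^{-5})\ge n^{-7}/4$. The case $b-x<n^{-5}$ is symmetric. So in all cases some $x\in(a,b)\cap X_2$, at distance at least $n^{-5}$ from $a$ and $b$, has $d(x)\ge n^{-7}/4$.

The chord of $g$ has slope at most $n$ in absolute value. Hence the square of side $n^{-9}$ centered at $(x,g(x)+n^{-8})$ lies between $g$ and the chord, and contains a white sample. This sample is $\Omega(n^{-7})$ below the line of the chord, while the two black samples are within $O(n^{-8})$ of that line. This proves the claim.

By Claim 3.3 and Dilworth's theorem, the marked points form $j$ chains. For each chain, take the hill below the concave path through its points $(x,\tilde g(x))$. Let $h$ be the maximum of the bottom of $R$ and the tops of these $j$ hills. Then $0\le g-h\le1/n$ at every grid point in $X_3$. Both $g$ and $h$ have total variation $O(1)$, so $\int|g-h|=O(1/n)$. □

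### 3.4 Repairing a Consistent Figure

Let $S$ be typical, let $\lambda=\lambda(s)$, and let $\tau$ be a terrain for a union $K$ consistent with $S$. We repeatedly use one consequence of typicality: $O(1)$ triangles inside $K$ have white area $O(\lambda)$, and $O(1)$ triangles outside $K$ have black area $O(\lambda)$. For an open interval $I$, let $V(I)$ be the total variation of $f_i'$ on $I$, summed over $i\in J_\tau$.

**Lemma 3.8** (Repair). *Let $V(I)\le v$, and let $J$ be the set of indices active on $I$. Suppose that all of them are active on each of four disjoint open subintervals $I_1<I_2<I_3<I_4$. Let $a$ be the right end of $I_1$ and $b$ the left end of $I_4$. Let $I'$ and $I''$ be the intervals spanned by $I_1\cup I_2$ and $I_3\cup I_4$, and put $\beta=|I'|^2V(I')+|I''|^2V(I'')$.*

*(i) Over $I$, the graphs of the $f_i$, $i\in J$, lie in a parallelogram of area $4|I|^2v$ with two vertical sides. Let $R$ be its intersection with $\tau$.*

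*(ii) Suppose that a union of $|J|$ hills of $R$ has error $\eta$ in $R$. Then the $f_i$, $i\in J$, can be changed on a compact subinterval of $I_1\cup[a,b]\cup I_4$, remaining concave and within $\tau$, so that the error in $\tau_{[a,b]}$ becomes $O(\eta+\beta+\lambda)$ and the error over $I_1\cup I_4$ grows by at most $\beta$.*

*Proof.* (i) Any two of these functions are equal somewhere in $I_1$ and somewhere in $I_4$. So their derivatives differ by at most $v$ on $I$, and their values by at most $|I|v$. Each function is also within $|I|v$ of its chord. Take all points over $I$ within vertical distance $2|I|v$ of one such chord.

(ii) *Pinching.* Choose $m\in J$ minimizing $f_m(a)$. Let $p_a=(a,f_m(a))$, and let $\ell_a$ be a supporting line of $f_m$ at $a$. There are $x^-\in I_1$ and $x^+\in I_2$ at which $f_m=F$. For $i\in J$, the concave function $f_i-\ell_a$ is nonnegative at $a$ and nonpositive at $x^\pm$. Hence it is nonpositive outside $[x^-,x^+]$ and at most $|I'|V(I')$ inside. Define $p_b$ and $\ell_b$ symmetrically.

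Replace $f_i$ by $\min(f_i,\ell_a)$ on $I_1$ and by $\min(f_i,\ell_b)$ on $I_4$. This removes area at most $\beta$ from $K$. Let $D$ be the part of $\tau_{[a,b]}$ on or below both lines. The black area of $\tau_{[a,b]}\setminus D$ is $O(\beta+\lambda)$. Any concave path in $D$ from $p_a$ to $p_b$ now completes $f_i$ to a concave function. We obtain one such path from each given hill $H$.

*Attaching a hill.* Let $Y=(H\cap D\cap\{y\le F\})\cup\{p_a,p_b\}$. Let $p_at_a$ and $t_bp_b$ be the first and last edges of the upper hull of $Y$. The point $t_a$ is on or below some $f_i$ with $i\in J$, and so is $p_a$. Hence the part of $\tau$ below $p_at_a$ lies in the original $K$. The same holds for $t_bp_b$.

Remove from $H\cap D$ the two caps strictly above the lines of these edges, and call the remainder $H_0$. Our path is the upper hull of $H_0\cup\{p_a,p_b\}$. It is either the segment $p_ap_b$, or the two edges joined by part of the top of $H_0$. Every point of $\tau$ below it lies in $H$, below $R$, or below one of the two edges. The white area below the path is therefore at most $\eta+O(\lambda)$.

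Each removed cap is convex and lies above $F$. It contains a triangle with at least a quarter of its area. That triangle has black area at most $\lambda$ and, being inside $H$, white area at most $\eta$. So the cap has area $O(\eta+\lambda)$.

*The total error.* The new sets cover everything below $R$ in $\tau_{[a,b]}$, and the black area above $R$ is $O(\lambda)$. Thus the uncovered black area is $O(\eta+\beta+\lambda)$. By Definition 3.2(c), the functions $f_i$ with $i\in J_\tau\setminus J$ are linear on $I$. The parts of $\tau_I$ below them lie in the original $K$, so these sets add white area $O(\lambda)$. □

By Definition 3.2(b), a repair changes nothing outside $\tau$. Since concavity is a local property, repairs on disjoint open intervals can be made simultaneously.

*Proof of Theorem 3.2.* Let $e_j=(4000k)^j$. Decreasing $\epsilon$ by a constant factor, assume that $\epsilon=P^{-4e_k}$ for a large integer $P$. Run Algorithm 1 with
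$$s=\epsilon^{-3/2}P^{-1/2}=\epsilon^{-3/2+\gamma},\qquad\text{so that}\quad\lambda\le\epsilon^{3/2}P.$$
Define
$$d_j=\sqrt\epsilon\,P^{e_j},\qquad w_j=\sqrt\epsilon\,P^{25e_{j-1}},\qquad L_j=\epsilon^{-3/2}P^{1100e_{j-1}}.$$
The open grid intervals of length $d_j$, for $0\le j\le k$, are called *$j$-blocks*. Those of length $w_j$, for $1\le j\le k$, are called *$j$-windows*. These grids are nested. For each $j\ge1$, view $S$ as a thinning of a sample $S_j$ of rate $L_j$. With probability $1-o(1)$, all these samples are typical and the conclusion of Lemma 3.5 holds for each $S_j$.

Suppose that, in addition, the algorithm accepts. We turn the set $K$ of Lemma 3.4 into a member of $\mathcal U_k$ with error less than $\epsilon$. A plain trapezoid has error $O(\lambda)$, so fix a terrain $\tau$.

*Parts that need no repair.* The *core* of $\tau$ is the interval formed by the $k$-blocks in its projection at distance at least $P^{-3}$ from both ends. The rest of $\tau$ has area $O(P^{-3})$, so its error is $O(\epsilon P^{-1/3})$ by Corollary 2.2. On the core, all $f_i$ have slopes $O(P^3)$, and hence $V(\text{core})=O(P^3)$.

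Let $I$ be a grid interval of length $u=\sqrt\epsilon P^{-2}$ in the core. On $I$, the function $F$ is within $uV(I)$ of the maximum of the chords of the $f_i$. So the error of $K$ in $\tau_I$ is $O(u^2V(I)+\lambda)$. Consequently, over any union of $0$-blocks in the core of total length $O(P^{-4})$, the error of $K$ is
$$O(u^2P^3+P^{-4}\lambda/u)=O(\epsilon/P).\tag{1}$$

*The recursion.* Starting with the $k$-blocks of the core, we process $j$-blocks $B$ on which at most $j$ indices are active. Call a $(j-1)$-block in $B$ *full* if $j$ indices are active on it. Put $r=P^{-4}w_j/d_{j-1}$. For each $j$-window $I\subseteq B$, apply the first rule that fits.

1. If $V(I)>w_jP^7$, or if $S_j[\tau_I]$ has a $j$-witness, *abandon* $I$.
2. If $I$ has fewer than $4r$ full blocks, abandon them and process its other $(j-1)$-blocks recursively.
3. Group the first $2r$ full blocks into $r$ consecutive pairs. By averaging, one pair $I_1,I_2$ spans an interval $I'$ with $|I'|\le3w_j/r$ and $V(I')\le3V(I)/r$. Choose $I_3,I_4$ in the same way among the last $2r$ full blocks. Apply Lemma 3.8 with $v=w_jP^7$, using the hills from Proposition 3.7. Of the $(j-1)$-blocks in $I\setminus[a,b]$, abandon the full ones and process the others recursively.

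Every interval has an active index, so the recursion stops at $j=1$. The repairs take place on disjoint open intervals. Up to endpoints, the core is divided into repaired intervals $[a,b]$ and abandoned intervals. Fix a level $j$ and write $e=e_{j-1}$.

*Abandoned intervals.* Windows with $V(I)>w_jP^7$ have total length $O(P^{-4})$. Since $S[\tau_B]$ is consistent with $j$ hills, it has no $j$-witness. By Lemma 3.5, the number of windows of $B$ with a $j$-witness in $S_j$ is at most
$$O\big((L_j/s)^{2k+1}\log L_j\big)\le P^{3400ke},$$
out of at least $P^{3975ke}$ windows. Rules 2 and 3 abandon at most $4r$ blocks per window, which is a $4P^{-4}$ fraction of it. So the total abandoned length is $O(P^{-4})$, and (1) applies.

*Repaired intervals.* In Rule 3, the parallelogram has area $\alpha=4\epsilon^{3/2}P^{75e+7}$. For $n=P^{60e}$ we have $\lambda(L_j)\le\alpha n^{-19}$. Proposition 3.7 therefore gives $\eta=O(\epsilon^{3/2}P^{22e})$. Also,
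$$\beta=O(w_j^3P^7/r^3)=O(d_{j-1}^3P^{19})=O(\epsilon^{3/2}P^{22e}).$$
Thus $\eta+\beta+\lambda=O(\epsilon w_j/P)$, and the repairs at level $j$ contribute error $O(\epsilon/P)$.

There are $O(1)$ levels and trapezoids. The repaired union of $k$ convex sets has error $O(\epsilon P^{-1/3})<\epsilon$. □

## 4 Lower Bounds for Uniform Testing of Unions

Let $q_k=2k+1$ for $k\le3$, and let $q_k=\max\{2k+1,\ (3q_{k-3}+1)/2\}$ for $k\ge4$. Then $q_k\ge(3/2)^{k/3}$ for all $k$, and $q_k\ge3k-7>2k+1$ for $k\ge9$.

**Theorem 4.1.** *(a) For all $k'\ge k$, every uniform $(k,k',\epsilon)$-tester needs $\Omega(\epsilon^{-(3k+1)/(2k+1)})$ samples.*

*(b) Every uniform $(k,k,\epsilon)$-tester needs $\Omega(\epsilon^{-3/2+1/(2q_k)})$ samples.*

We build the hard figures in a triangle $T$ with a distinguished *base*. Distances are measured relative to $A(T)$, and the rate of a sample is its expected size in $T$. A convex subset of $T$ is *based* if it contains the base. Let $\mathcal B_k$ be the class of unions of $k$ based sets. Let $\pi_k(C,t)$ be the probability that no member of $\mathcal B_k$ is consistent with a sample of rate $t$ from $C$. This probability is nondecreasing in $t$. All these notions are affine invariant.

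**Definition 4.1.** *A number $q\ge3$ is* achievable *for $(k,k')$ if, for all sufficiently small $p>0$ and all $n\ge p^{-(q-1)/2}$, there is a figure $C\in\mathcal B_{k'+1}$ that is $\Omega(n^{-2})$-far from $\mathcal U_{k'}$ and has $\pi_k(C,pn^3)=O(np^q)$.*

*Proof of Theorem 4.1.* Suppose that $q$ is achievable. Place $T$ in $U$ with area $1/2$, and color the rest of $U$ white. Take $n=c\epsilon^{-1/2}$ and $p=c'n^{-1/q}$ for small constants $c,c'$. The resulting figure is $\epsilon$-far from $\mathcal U_{k'}$. With probability at least $9/10$, a sample of rate $pn^3=\Theta(\epsilon^{-3/2+1/(2q)})$ is consistent with a member of $\mathcal U_k$. A tester must accept every subset of such a sample, so it needs $\Omega(pn^3)$ points. Part (a) now follows from Lemma 4.4, and part (b) from Lemmas 4.4 and 4.5 by induction. □

### 4.1 Replication and the Comb

**Lemma 4.2** (Replication). *To show that $q$ is achievable, it suffices to construct the figure of Definition 4.1, for each small $p$, for one value $n=M$ with $1\le M\le p^{-(q-1)/2}$.*

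*Proof.* Given $n\ge M$, let $N=\lceil n/M\rceil$. Let $T$ have base $[0,1]\times\{0\}$ and apex $(\frac12,\frac12)$. On the parabola $y=x(1-x)$, mark the points with $x\in\{0,\frac1N,\dots,1\}$, and color their convex hull black. Each chord between consecutive marked points is the base of a triangle bounded by the tangents at its ends. These $N$ triangles have area $A(T)/N^3$ each. Put an affine copy of the given figure in each of them, and color the rest of $T$ white.

One based set from each small triangle, together with the inscribed polygon, forms a based set of $T$. So the new figure is in $\mathcal B_{k'+1}$, and consistent covers of the small triangles combine into a consistent cover of $T$. Each copy is sampled at rate $pn^3/N^3\le pM^3$. A union bound gives $\pi_k=O(NMp^q)=O(np^q)$. Every member of $\mathcal U_{k'}$ has error $\Omega(M^{-2}N^{-3})$ in each copy, and hence $\Omega(n^{-2})$ in total. □

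Call two regions *opposed* if every midpoint of a point of one and a point of the other is white. Given $\delta>0$, say that a convex set *serves* a region if it covers area at least $4\delta$ of it.

**Claim 4.3.** *Suppose that a union of $m$ convex sets has error less than $\delta$. Then none of the sets serves two opposed regions, and every black region of area at least $(4m+1)\delta$ is served.*

*Proof.* Suppose that a set serves two opposed regions. Shrink its part in the first region by a factor of $2$ toward one of its points in the second. The image is a white subset of the set, of area at least $\delta$, which is impossible. The second statement follows from the pigeonhole principle. □

**Lemma 4.4** (The comb). *The number $2k+1$ is achievable for $(k,k')$.*

*Proof.* We use Lemma 4.2 with $M=1$. Choose $k'+1$ *tips* inside $T$ on a line parallel to the base, none of them the midpoint of two others. Let $C$ be the union of the triangles spanned by the base and one tip. The black parts of sufficiently small disks around the tips are pairwise opposed. By Claim 4.3, $C$ is $\Omega(1)$-far from $\mathcal U_{k'}$.

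Every sample of at most $2k$ points is consistent with a member of $\mathcal B_k$. If it has at most $k$ black points, use one triangle for each. Otherwise it has at most $k-1$ white points. Cut the sequence of triangles wherever the notch between two consecutive tips contains a sample. The convex hull of each resulting group adds only the notches within that group, so these at most $k$ hulls are consistent with the sample. Therefore $\pi_k(C,p)\le\Pr[\mathrm{Po}(p)\ge2k+1]\le p^{2k+1}$. □

### 4.2 The Switch

**Lemma 4.5** (The switch). *If $q$ is achievable for $(j,j)$, then $(3q+1)/2$ is achievable for $(j+3,j+3)$.*

*Proof.* Let $M=p^{-(q-1)/2}$ and $\omega=1/M$. By assumption, there is a figure $C_0\in\mathcal B_{j+1}$ that is $\Omega(\omega^2)$-far from $\mathcal U_j$ and satisfies
$$\pi_j(C_0,pM^3)=O(Mp^q)=O(p/M).\tag{2}$$

*Construction.* Let $T$ have base $[-50,50]\times\{-200\}$ and apex $(0,200)$. We identify a concave function with the part of $T$ on or below its graph. Color black the following four based sets:

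- the *roof* $-|x|$;
- the two *heads* $h_\pm(x)=\min(2-2|x|,\ \omega\pm\omega^2x)$;
- the *shoulders* $\min(-2,\ 10-2|x|)$.

Let $T_\pm$ be the corner of the shoulders with apex $(\pm6,-2)$ and base from $(\pm5.9,-2)$ to $(\pm6.1,-2.2)$. These two triangles miss the roof and the heads. Replace the contents of each by an affine copy of $C_0$, and call the result $C$. The shoulders remain convex when the two corners are replaced by based subsets of them. Hence $C\in\mathcal B_{j+4}$.

*Distance.* Consider five black regions, each of area at least $\omega^2/100$:
$$\begin{aligned}
Z&=\{|x|\le0.1\omega,\ \ 0.4\omega\le y\le0.6\omega\},\\
Y_\pm&=\{0.8\le\pm x\le0.9,\ \ \omega+0.5\omega^2\le y\le\omega+0.6\omega^2\},\\
R_\pm&=\{|x\mp24|\le\omega,\ \ -|x|-0.1\omega\le y\le-|x|\}.
\end{aligned}$$
For small $\omega$, the pairs in the table are opposed, and so are their mirror images.

| Pair | Location of all midpoints |
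|---|---|
| $Y_-$ and $Y_+$ | $-0.05\le x\le0.05$ and $y\ge\omega+0.5\omega^2$ |
| $R_+$ and either $Z$ or $Y_+$ | $11\le x\le13$ and $y>-x$ |
| $T_+$ and $R_+$ | $14\le x\le16$ and $y>-x$ |
| $T_+$ and any of $Z,Y_-,Y_+$ | $2.5\le x\le3.5$ and $y\ge-1.1$ |

In particular, $Z,R_-,Y_-,Y_+,R_+$ form a 5-cycle of opposed regions, and each of them is opposed to $T_-$ or $T_+$.

Suppose that a union of $j+3$ convex sets has error less than $\delta=c\omega^2$, for a small constant $c$. By Claim 4.3, all five regions are served. Each of $T_\pm$ is served by at least $j+1$ sets. Otherwise, dropping the sets that do not serve it would leave $j$ sets with error $O(\delta)$ on a copy of $C_0$.

Two different sets serve $Y_-$ and $Y_+$, and neither serves $T_-$ or $T_+$. So the remaining $j+1$ sets serve both $T_-$ and $T_+$, and hence none of the five regions. The first two sets then give a proper 2-coloring of the 5-cycle, a contradiction. Thus $C$ is $\Omega(M^{-2})$-far from $\mathcal U_{j+3}$.

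*Consistency.* Let $W_\pm=\{0<\pm x<2\omega,\ |y-\omega|\le2\omega^3\}$. Let $E_\pm$ be the event that $W_\pm$ contains no sample and the sample in $T_\pm$ is consistent with $j$ based subsets of $T_\pm$. When $E_+$ occurs, take the following $j+3$ based sets:

- $j$ copies of the shoulders, which carry the $j$ consistent sets in $T_+$ and the first $j$ pieces of $C_0$ in $T_-$;
- the set $\min(-2,\ 10+2x,\ -x)$, which carries the last piece of $C_0$ in $T_-$;
- the set $\min(x,\ \omega+\omega^2x,\ 2-2x)$;
- the head $h_-$.

The function in the second item equals the shoulders for $x\le2$ and the roof for $x\ge2$. The function in the third item equals the roof for $x\le0$, equals $h_+$ for $x\ge2\omega$, and is at most $h_+$ in between. The head $h_-$ covers the roof for $0\le x\le2$. It also covers $h_+$ for $x<2\omega$, except within $W_+$. So the union agrees with $C$ outside $T_+\cup W_+$, and it is consistent with the sample. The mirror image works when $E_-$ occurs.

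At rate $pM^3$, each of $W_\pm$ receives a sample with probability $O(pM^3\omega^4)=O(p/M)$. By (2), each of $E_\pm$ therefore fails with probability $O(p/M)$. The two events concern disjoint regions, so they are independent, and
$$\pi_{j+3}(C,pM^3)=O(p^2/M^2)=O\big(Mp^{(3q+1)/2}\big).$$
Lemma 4.2 completes the proof. □

## 5 Conclusion

For every fixed $k$, unions of $k$ convex sets can be tested with polynomially fewer uniform samples than are needed to learn them. The saving in the exponent is $1/(4k+2)$ when polynomial slack in the number of sets is allowed, and it is exponentially small in $k$ when no slack is allowed.

The exponent of exact testing remains open for each $k\ge2$. For two convex sets it is at least $7/5$ and less than $3/2$. It is also open how little slack suffices in Theorem 3.1, and whether its logarithmic factor can be removed, as it can for $k=1$ [3]. Finally, our lower bounds use 1-sided error, and we do not know whether exact and approximate testing separate when 2-sided error is allowed.
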